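\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\sdiff}{\mathrm{SPARQL}^{\mathrm{DIFF}}}
\newcommand{\AAND}{\mathbin{\mathrm{AND}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\MINUS}{\mathbin{\mathrm{MINUS}}}
\newcommand{\DIFF}{\mathbin{\mathrm{DIFF}}}
\newcommand{\NEX}{\mathbin{\textup{NOT-EXISTS}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\terms}{\operatorname{terms}}
\newcommand{\bound}{\operatorname{bound}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\ev}[1]{\llbracket #1 \rrbracket}

\begin{document}

\title{One Negation Suffices in SPARQL, at Polynomial Cost on Graphs with Enough Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies the cost of reducing the negation operators of SPARQL to a single one. Angles and Gutierrez stated that $\sdiff$, the language of AND, UNION, FILTER and simple difference, contains the graph patterns whose NOT-EXISTS subpatterns are safely correlated. We remove the safety condition and bound the size of the translation, under bag semantics and without projection. For each fixed $\varepsilon>0$, a pattern with $n$ output variables is translated in polynomial time into a $\sdiff$ pattern that returns the same multiset on every RDF graph with at least $\max(2,\varepsilon n)$ terms. Equivalence on all graphs is obtained with a further factor $2^{O(n)}$ in size. Finally, we show that a polynomial translation for graphs with a fixed number $d\ge2$ of terms would give every language in PSPACE circuits of size $2^{\gamma N}N^{O(1)}$, for some $\gamma<1$.
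\end{abstract}

\section{Introduction}

A database query language seldom has only one way of saying ``not''. Difference operators, outer joins followed by a test for nulls, and negated subqueries often live side by side. It is then natural to ask whether one of them can replace the others, and how much a query must grow when it does.

In SPARQL a graph pattern can be negated with OPT and an unboundness test, with MINUS, or with NOT-EXISTS. Angles and Gutierrez~\cite{AG16} proposed to reduce all three to an operator DIFF, which discards the solutions of one pattern that are compatible with a solution of another. They state two theorems. The first says that a core algebra based on this difference is equivalent to the W3C algebra. The second says that $\sdiff$, the language of AND, UNION, FILTER and DIFF, contains all patterns in which the correlated variables of NOT-EXISTS obey a safety condition. Neither theorem bounds the size of the result.

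The closest later work is by Kontchakov and Kostylev~\cite{KK16}. They proved that the OPT of the standard, which carries a filter condition, is expressible by binary OPT, but only with an exponential blow-up under a complexity assumption. Their lower bound uses graphs with a single term. They also show how to avoid the blow-up for one occurrence of the operator when the graph has two terms and projection is available. Correlated subqueries are known to be removable in languages that have projection~\cite{KKC17,HGA18}, and the bag semantics of patterns with projection has been matched with relational algebra and Datalog~\cite{AG16b,AGH26}. We are not aware of a polynomial translation of nested patterns that works without projection.

In this paper we give such a translation for graphs that are not very small. Let $P$ be any graph pattern in the language of~\cite{AG16}, with unrestricted nesting and correlation, and let $n$ be its number of output variables. For each $d\ge1$ we construct a $\sdiff$ pattern of size
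\[
\bigl(|P|\cdot(3d)^{n/d}\bigr)^{O(1)}
\]
that returns the same multiset as $P$ on every graph with at least $d$ terms. The case $d=1$ removes the safety condition from the theorem of~\cite{AG16}. In view of the work above, however, the main contribution is the size bound. It is polynomial as soon as $d\ge\max(2,\varepsilon n)$, for fixed $\varepsilon>0$. Thus the blow-up of~\cite{KK16} arises only from graphs with fewer terms than the query has variables, even without projection and for whole nested patterns. The degree of our polynomial is very large, and we do not propose the translation as a practical rewriting.

We also show that MINUS, binary OPT or NOT-EXISTS can each take the place of DIFF, and we derive a corresponding bound for the core algebra. Lastly, we give evidence that the required number of terms must grow with the pattern. This evidence is an implication about circuits, not an unconditional lower bound.

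\paragraph{Organization of the paper.}
Section~\ref{sec:patterns} defines graph patterns, and Section~\ref{sec:obstacles} describes what goes wrong with direct rewritings. The translation is built in Section~\ref{sec:power}. Its variants and limits are the subject of Section~\ref{sec:properties}, and Section~\ref{sec:conclusions} concludes.

\section{SPARQL graph patterns}
\label{sec:patterns}

We work with the language of~\cite{AG16}, which builds on~\cite{PAG09}, under bag semantics.

\paragraph{RDF graphs and mappings.}
A \emph{term} is an IRI or a literal. A \emph{graph} $G$ is a finite set of triples of terms whose first two components are IRIs, and $\terms(G)$ is the set of terms occurring in it. A \emph{mapping} $\mu$ is a finite partial function from variables to terms. We write $\mu|_S$ for its restriction to $S$ and $\mu_0$ for the empty mapping. Mappings $\mu,\nu$ are \emph{compatible}, written $\mu\sim\nu$, if $\mu\cup\nu$ is a mapping.

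\paragraph{Syntax of graph patterns.}
A \emph{filter constraint} is built from atoms $x=c$, $x=y$ and $\bound(x)$ by $\neg$, $\land$ and $\lor$. A \emph{triple pattern} is a triple of terms and variables containing at least one variable. \emph{Graph patterns} are built from triple patterns by $(P\FILTER C)$ and the binary operators AND, UNION, OPT, MINUS, NOT-EXISTS and DIFF. The fragment $\sdiff$ uses only AND, UNION, FILTER and DIFF. The size $|P|$ is the number of symbols of $P$.

\paragraph{Semantics of graph patterns.}
Constraints take values in $\mathit{false}<\mathit{error}<\mathit{true}$. An equality with an unbound variable gives $\mathit{error}$. Conjunction is minimum, disjunction is maximum, and negation reverses the order. We write $\mu\models C$ if $C$ is $\mathit{true}$ under $\mu$.

The pattern $(P_1\NEX P_2)$ substitutes each solution of $P_1$ into $P_2$. We therefore define the cardinality $c_P(\eta,\mu)$ of $\mu$ in the evaluation of $P$ over $G$ after a mapping $\eta$ has been substituted. Substituted variables count as bound. The value is $0$ if the domains of $\eta$ and $\mu$ meet. Otherwise, write $c_i$ for $c_{P_i}$, let $[\cdot]$ be the $0/1$ value of a statement, and put
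\[
J=\sum_{S_1\cup S_2=\dom(\mu)}c_1(\eta,\mu|_{S_1})\cdot c_2(\eta,\mu|_{S_2}).
\]
Then $c_P(\eta,\mu)$ is given by the form of $P$:
\begin{enumerate}
\item triple pattern $t$: $[\dom(\mu)=\var(t)\setminus\dom(\eta)\text{ and }(\eta\cup\mu)(t)\in G]$;
\item $(P_1\AAND P_2)$: $J$;
\item $(P_1\UNION P_2)$: $c_1(\eta,\mu)+c_2(\eta,\mu)$;
\item $(P_1\FILTER C)$: $c_1(\eta,\mu)\cdot[\eta\cup\mu\models C]$;
\item $(P_1\DIFF P_2)$: $c_1(\eta,\mu)\cdot[\text{no }\nu\sim\mu\text{ has }c_2(\eta,\nu)>0]$;
\item $(P_1\MINUS P_2)$: as for DIFF, but only mappings $\nu$ whose domain meets $\dom(\mu)$ are considered;
\item $(P_1\NEX P_2)$: $c_1(\eta,\mu)\cdot[\text{no }\nu\text{ has }c_2(\eta\cup\mu,\nu)>0]$;
\item $(P_1\OPT(P_2\FILTER C))$: the sum of $J\cdot[\eta\cup\mu\models C]$ and
\[
c_1(\eta,\mu)\cdot[\text{no }\nu\sim\mu\text{ has }c_2(\eta,\nu)>0\text{ and }\eta\cup\mu\cup\nu\models C].
\]
If the right operand of OPT is not a filter pattern, the OPT is called \emph{binary}, and the same rule applies with $C$ always true.\footnote{This rule treats an error as false, following the SPARQL errata. The other reading discussed in~\cite{AG16} changes the last bracket, and our proofs apply to it as well.}
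\end{enumerate}
The result $\ev{P}_G$ is the multiset in which $\mu$ has cardinality $\card(\mu,P)=c_P(\mu_0,\mu)$. Its elements are the \emph{solutions} of $P$.

A triple pattern of $P$ is \emph{outer} if it does not lie in a right operand of DIFF, MINUS or NOT-EXISTS. The variables of the outer triple patterns are the \emph{output variables} of $P$. By induction, each solution of $P$ is a union of one or more solutions of outer triple patterns. In particular, no pattern has a solution over the empty graph.

\section{Obstacles to the simulation of negation}
\label{sec:obstacles}

\subsubsection{Solutions with different domains.}
Whenever DIFF discards a mapping, it discards all restrictions of that mapping too. For instance, let $G=\{(a,p,b)\}$, $P_1=((x\ p\ b)\UNION(x\ p\ y))$, $P_2=(x\ p\ b)$ and $C=\bound(y)$. The pattern $(P_1\OPT(P_2\FILTER C))$ returns $\{x\mapsto a\}$ and $\{x\mapsto a,y\mapsto b\}$. The rewriting proposed in~\cite{AG16} is
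\[
Q\UNION(P_1\DIFF Q),\qquad\text{where }Q=((P_1\AAND P_2)\FILTER C),
\]
and it loses the first solution. For this reason we do not rely on the lemmas of that paper. The known remedy is to treat each of the $2^n$ possible domains separately~\cite{KK16}. In Section~\ref{sec:diff} we show that far fewer cases suffice when the graph has enough terms.

\subsubsection{Nesting.}
A case distinction copies the operands. Even a polynomial rule for one operator may therefore give an exponential result when it is applied recursively. We avoid this by describing the whole pattern with one short first-order formula (Section~\ref{sec:formulas}), which is then used to select among candidate solutions.

\subsubsection{Cardinalities.}
Without projection, candidates must be assembled from matches of triple patterns. The same candidate can usually be assembled in many ways, and no operator lowers a cardinality except to zero. Hence we need a short pattern that produces each candidate exactly once. It is constructed in Section~\ref{sec:selection}.

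\section{Expressive Power}
\label{sec:power}

We use three published facts.
\begin{description}
\item[(F1)] For every language in PSPACE, a quantified Boolean formula with $N$ free variables that defines its words of length $N$ can be computed in time $N^{O(1)}$~\cite{SM73}.
\item[(F2)] A formula over $\neg,\land,\lor$ saying that at least $k$ of its $N$ inputs are true can be computed in time $N^{O(1)}$ (see~\cite{Weg87}).
\item[(F3)] Let $\mathcal F$ be a nonempty family of subsets of an $n$-element set, whose elements receive independent uniform weights in $\{1,\dots,2n\}$. With probability at least $1/2$, exactly one member of $\mathcal F$ has maximum total weight. This is the isolation lemma~\cite{MVV87}, applied to complements.
\end{description}

\subsection{From graph patterns to formulas}
\label{sec:formulas}

By a \emph{formula} we mean a first-order formula with two sorts of variables, interpreted over a nonempty graph $G$. Term variables range over $\terms(G)$ and Boolean variables over $\{0,1\}$. The atoms are $G(z_1,z_2,z_3)$, $z_1=z_2$, $z=c$ and the Boolean variables.

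Let $W$ be a finite set of variables. A mapping with domain inside $W$ and values in $\terms(G)$ is coded by a Boolean variable $b_x$ and a term variable $z_x$ for each $x\in W$: it sends $x$ to $z_x$ if $b_x=1$ and leaves $x$ unbound otherwise. Formulas can thus quantify over such mappings, over subsets of $W$, and over numbers with a given number of bits.

Restriction, union, compatibility and the statement $\mu(t)\in G$ have formulas of polynomial size. So does $\mu\models C$, by a simultaneous recursion for ``$C$ is true'' and ``$C$ is false''. So do addition and multiplication, by (F1). Whenever we write $\varphi(\mu)$, the truth value depends only on the mapping and not on its code.

A \emph{list of definitions} is a sequence $R_j(\bar v_j):=\varphi_j$, for $j=1,\dots,q$, in which $\varphi_j$ may use the symbols $R_i$ with $i<j$ as atoms. The next lemma goes back to Ferrante and Rackoff and to Solovay (see~\cite{Avi01,BJ10}). Appendix~\ref{app:definitions} proves it in the form used here.

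\begin{lemma}
\label{lem:definitions}
From a list of definitions one can compute in polynomial time a formula that is equivalent to $R_q$ over every nonempty graph.
\end{lemma}

\begin{definition}[Selection expression]
A selection expression is built from triple patterns by AND, UNION and operators $\sigma_\varphi$, where $\varphi(\mu)$ is a formula and
\[
\card(\mu,\sigma_\varphi(Q))=\card(\mu,Q)\cdot[\varphi(\mu)].
\]
Its size includes the sizes of its formulas. Its \emph{depth} is the nesting depth of the operators $\sigma_\varphi$.
\end{definition}

\begin{lemma}
\label{lem:card}
Let $P$ be a graph pattern or a selection expression. One can compute in polynomial time a formula $\theta_P(\mu,q)$, where $q$ is a tuple of $\ell$ Boolean variables, such that over every nonempty graph $\card(\mu,P)<2^\ell$, and $\theta_P(\mu,q)$ holds exactly when $q$ is the binary expansion of $\card(\mu,P)$.
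\end{lemma}
\begin{proof}
Let $N=|\var(P)|$. The sum $J$ has at most $4^N$ terms, so by induction $c_Q(\eta,\mu)\le2^{(2N+1)|Q|}$ for each subpattern $Q$. The same bound holds for the sum $J$ used at $Q$. Take $\ell=(2N+1)|P|+1$.

For each subpattern $Q$, from the leaves upwards, we define a relation $M_Q(\eta,\mu,q)$ meaning $q=c_Q(\eta,\mu)$. Only mappings with domain inside $\var(P)$ and values in $\terms(G)$ matter. Apart from $J$, the rules of Section~\ref{sec:patterns} and the rule for $\sigma_\varphi$ are already definitions of polynomial size in terms of the relations for the operands.

To define $J$, code the pair $(S_1,S_2)$ by $2N$ bits. For $0\le j\le2N$, let $\Sigma_j(\eta,\mu,\beta,q)$ mean that $q$ is the sum of the terms of $J$ whose code begins with the $j$ bits $\beta$. The relation $\Sigma_{2N}$ describes a single product, or zero if $S_1\cup S_2\ne\dom(\mu)$. For $j<2N$, the relation $\Sigma_j$ is defined by
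\[
\exists q_0\exists q_1\,\bigl(\Sigma_{j+1}(\eta,\mu,\beta0,q_0)\land\Sigma_{j+1}(\eta,\mu,\beta1,q_1)\land q=q_0+q_1\bigr).
\]
The whole list has polynomial size. Apply Lemma~\ref{lem:definitions} and put $\eta=\mu_0$.
\qed
\end{proof}

\subsection{A normal form of constant depth}
\label{sec:selection}

Fix triple patterns $t_1,\dots,t_m$, and let $X_i=\var(t_i)$, $X=\bigcup_iX_i$ and $n=|X|$. In this subsection all selection expressions are built from these triple patterns, which are part of the input of every algorithm. The constructions do not depend on the graph, and their properties hold over every nonempty graph $G$.

For a mapping $\mu$, let
\[
H(\mu)=\{i\mid X_i\subseteq\dom(\mu)\text{ and }\mu(t_i)\in G\}.
\]
We call $\mu$ a \emph{candidate} if $\mu\ne\mu_0$ and $\dom(\mu)=\bigcup_{i\in H(\mu)}X_i$. Every solution of a selection expression is a candidate.

\begin{definition}[Isolation]
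An expression $Q$ \emph{isolates} a set $B\subseteq\dom(\mu)$ in $\mu$ if $\card(\mu|_B,Q)=1$ and no other restriction of $\mu$ is a solution of $Q$.
\end{definition}

For example, $t_i$ isolates $X_i$ in $\mu$ whenever $i\in H(\mu)$. We will enlarge an isolated set to the whole domain of a candidate in seven steps.

For $H\subseteq\{1,\dots,m\}$, $B\subseteq X$ and $k\in\{1,2,3\}$, consider the set of \emph{residuals}
\[
\mathcal R(H,B,k)=\{X_i\setminus B\mid i\in H,\ 1\le|X_i\setminus B|\le k\}.
\]
A set $Z$ is \emph{uniquely covered} if exactly one subset of $\mathcal R(H,B,k)$ has union $Z$. Let $\mathcal F(H,B,k)$ consist of the sets $B\cup Z$ with $Z$ uniquely covered. This family is nonempty, since it contains $B$.

The next lemma fixes one short list of weight functions for all these families, as Reinhardt and Allender do for reachability~\cite{RA00}. The list is described by a formula and never computed, which keeps our translation deterministic.

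\begin{lemma}
\label{lem:weights}
Let $\lambda=m+n+2$. There are $w_1,\dots,w_\lambda:X\to\{1,\dots,2n\}$ such that each family $\mathcal F(H,B,k)$ has a unique member of maximum weight under some $w_l$. Given $l\le\lambda$ and $v\le2n^2$, a formula expressing $w_l(\dom(\mu))=v$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
There are at most $3\cdot2^{m+n}$ families. By (F3), a random list fails for one of them with probability at most $3\cdot2^{m+n}\cdot2^{-\lambda}<1$. Take the lexicographically first list that fails for none. It can be found from $X_1,\dots,X_m$ in polynomial space, by running through all lists, all triples $(H,B,k)$, all subsets of $X$ and all sets of residuals. Hence the inputs $(X_1,\dots,X_m,l,v,S)$ with $w_l(S)=v$ form a language in PSPACE. Apply (F1) and fix all input bits except those of $S$.
\qed
\end{proof}

\begin{lemma}
\label{lem:step}
From an expression $Q$ of depth $h$ and $k\in\{1,2,3\}$ one can compute in polynomial time a list of expressions of depth at most $h+2$ with the following property. If $Q$ isolates $B$ in $\mu$, then some expression of the list isolates in $\mu$ an inclusion-maximal member of $\mathcal F(H(\mu),B,k)$.
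\end{lemma}
\begin{proof}
Using $\theta_Q$, write a formula $\varphi_i(\nu)$ saying that there is a set $B'\subseteq\dom(\nu)$ such that:
\begin{itemize}
\item $\nu|_{B'}$ is a solution of $Q$;
\item $1\le|X_i\setminus B'|\le k$; and
\item no $j\in H(\nu)$ with $j<i$ has $X_j\setminus B'=X_i\setminus B'$.
\end{itemize}
Let $Q_i=\sigma_{\varphi_i}(Q\AAND t_i)$ and
\[
Q^*=(Q\UNION Q_1)\AAND\cdots\AAND(Q\UNION Q_m).
\]
The list consists of the expressions $\sigma_{\psi_{l,v}}(Q^*)$ for $1\le l\le\lambda$ and $0\le v\le2n^2$. Here $\psi_{l,v}(\nu)$ says that $\card(\nu,Q^*)=1$ and $w_l(\dom(\nu))=v$. By Lemmas~\ref{lem:card} and~\ref{lem:weights}, the list is computable in polynomial time.

Suppose that $Q$ isolates $B$ in $\mu$, and write $\mathcal R$ and $\mathcal F$ for the families given by $(H(\mu),B,k)$. A union of mappings is a restriction of $\mu$ exactly when each of them is. So $(Q\AAND t_i)$ isolates $B\cup X_i$ in $\mu$ if $i\in H(\mu)$, and otherwise returns no restriction of $\mu$.

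Let $i\in H(\mu)$ and $\nu=\mu|_{B\cup X_i}$. The only possible witness for $\varphi_i(\nu)$ is $B'=B$. Moreover, each $j\in H(\mu)$ with $X_j\setminus B=X_i\setminus B$ belongs to $H(\nu)$. It follows that $Q_i$ isolates $B\cup R$ in $\mu$ if $R=X_i\setminus B$ belongs to $\mathcal R$ and $i$ is the least index in $H(\mu)$ giving this residual. For every other $i$, it returns no restriction of $\mu$.

Consequently, for $S\subseteq\dom(\mu)$,
\[
\card(\mu|_S,Q^*)=\bigl|\{\mathcal A\subseteq\mathcal R\mid B\cup\textstyle\bigcup\mathcal A=S\}\bigr|.
\]
This number is $1$ exactly when $S\in\mathcal F$. Choose $l$ such that $\mathcal F$ has a unique member $S$ of maximum weight under $w_l$, and let $v=w_l(S)$. Then $\sigma_{\psi_{l,v}}(Q^*)$ isolates $S$ in $\mu$. Since weights are positive, $S$ is inclusion-maximal.
\qed
\end{proof}

\begin{lemma}
\label{lem:cover}
From an expression $Q$ of depth $h$ and $k\in\{0,1,2,3\}$ one can compute in polynomial time a list of expressions of depth at most $h+2^{k+1}-2$ with the following property. If $Q$ isolates $B$ in $\mu$, then some expression of the list isolates in $\mu$ a superset of $B$ that contains $X_i$ for every $i\in H(\mu)$ with $|X_i\setminus B|\le k$.
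\end{lemma}
\begin{proof}
For $k=0$ take $Q$ itself. For $k\ge1$, apply Lemma~\ref{lem:step}, then apply the case $k-1$ to each resulting expression, and then apply the case $k-1$ once more to each result. The depth grows by at most $2+2(2^k-2)=2^{k+1}-2$. At most seven applications of Lemma~\ref{lem:step} are composed, so the time is polynomial.

Suppose that $Q$ isolates $B$ in $\mu$, and let $\mathcal R=\mathcal R(H(\mu),B,k)$. An expression of the first stage isolates $B_1=B\cup Z$, where $Z$ is a maximal uniquely covered set. An expression of the second stage isolates a set $B_2\supseteq B_1$ containing every $X_j$ with $j\in H(\mu)$ and $|X_j\setminus B_1|\le k-1$.

We claim that every $R\in\mathcal R$ meets $B_2$. This is clear if $R$ meets $Z$. Otherwise choose an inclusion-minimal $R_0\in\mathcal R$ with $R_0\subseteq R$. Suppose that $R_0$ were the only residual contained in $Z\cup R_0$ but not in $Z$. As $R_0$ is disjoint from $Z$, every cover of $Z\cup R_0$ would consist of $R_0$ and a cover of $Z$. Then $Z\cup R_0$ would be uniquely covered, contrary to the maximality of $Z$.

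So there is another residual $R'=X_j\setminus B$, with $j\in H(\mu)$, contained in $Z\cup R_0$ but not in $Z$. It meets $R_0$. It also meets $Z$, because $R'\not\subseteq R_0$ by minimality. Hence $|X_j\setminus B_1|\le k-1$, and so $R'\subseteq B_2$. Since $R'$ meets $R$, the claim follows.

By the claim, every $i\in H(\mu)$ with $|X_i\setminus B|\le k$ satisfies $|X_i\setminus B_2|\le k-1$. Thus an expression of the third stage isolates a set as required.
\qed
\end{proof}

\begin{lemma}
\label{lem:normal}
From a graph pattern $P$ one can compute in polynomial time a selection expression of depth at most $16$, built from the outer triple patterns of $P$, that returns $\ev{P}_G$ over every nonempty graph $G$.
\end{lemma}
\begin{proof}
Let $t_1,\dots,t_m$ be the outer triple patterns. Apply Lemma~\ref{lem:cover} with $k=3$ to each $t_i$, and let $Q_1,\dots,Q_M$ be all the expressions obtained. They have depth at most $14$. If $\mu$ is a candidate, then some $t_i$ isolates $X_i$ in $\mu$. Since all sets $X_j$ have at most three elements, one of $Q_1,\dots,Q_M$ isolates $\dom(\mu)$ in $\mu$.

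Let $\chi_j(\mu)$ say that $j$ is the least index with $\card(\mu,Q_j)=1$. Then
\[
E=\sigma_{\chi_1}(Q_1)\UNION\cdots\UNION\sigma_{\chi_M}(Q_M)
\]
has depth at most $15$ and returns each candidate exactly once.

It remains to restore the cardinalities. Take $\theta_P$ and $\ell$ from Lemma~\ref{lem:card}. For $1\le i\le m$ and $0\le j<\ell$, let $\beta_{i,j}(\mu)$ say that $i=\min H(\mu)$ and that bit $j$ of $\card(\mu,P)$ is $1$. Let $E_{i,j}$ be the AND of $\sigma_{\beta_{i,j}}(E)$ with $j$ copies of $(t_i\UNION t_i)$. If $i\in H(\mu)$, the only solution of $t_i$ compatible with $\mu$ is $\mu|_{X_i}$. So each copy leaves $\mu$ unchanged and doubles its cardinality.

In the union of all $E_{i,j}$, each candidate $\mu$ therefore has cardinality $\card(\mu,P)$. Other mappings are solutions neither of this union nor of $P$.
\qed
\end{proof}

\subsection{Expressing selections with DIFF}
\label{sec:diff}

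The right operand of DIFF may bind auxiliary variables and may contain duplicates, since neither reaches the output. There we can use the classical active-domain translation of first-order logic (for SPARQL, compare~\cite{AG08,KK16}).

\begin{lemma}
\label{lem:fo}
Let $Y$ be a nonempty finite set of variables, and let $\varphi$ be a formula whose free variables are term variables in $Y$. One can compute in polynomial time a $\sdiff$ pattern $\langle\varphi,Y\rangle$ with the following property. Over every graph with at least two terms, its solutions bind all of $Y$, and their restrictions to $Y$ are exactly the assignments satisfying $\varphi$. If $\varphi$ has no Boolean variables, one term is enough.
\end{lemma}
\begin{proof}
Replace each Boolean variable by two term variables, and read it as true when they are equal. With two terms in the graph, both truth values are available. Then eliminate $\lor$ and $\forall$.

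Let $A(Y)$ be the AND, over $y\in Y$, of
\[
(y\ u\ v)\UNION(u\ y\ v)\UNION(u\ v\ y),
\]
where $u,v$ are new for each $y$ and each use of $A(Y)$. Restricted to $Y$, its solutions are all functions $Y\to\terms(G)$. Define
\begin{align*}
\langle G(z_1,z_2,z_3),Y\rangle&=A(Y)\AAND(z_1\ z_2\ z_3),\\
\langle\alpha,Y\rangle&=A(Y)\FILTER\alpha\quad\text{for an equality }\alpha,\\
\langle\varphi_1\land\varphi_2,Y\rangle&=\langle\varphi_1,Y\rangle\AAND\langle\varphi_2,Y\rangle,\\
\langle\neg\varphi_1,Y\rangle&=A(Y)\DIFF\langle\varphi_1,Y\rangle,\\
\langle\exists z\,\varphi_1,Y\rangle&=\langle\varphi_1,Y\cup\{z\}\rangle\quad\text{with $z$ renamed to a new variable.}
\end{align*}
In the rules for $\land$ and $\neg$, the operands share only the variables in $Y$, and both bind all of them. The property follows by induction. Each subformula is translated once.
\qed
\end{proof}

We now address the first obstacle of Section~\ref{sec:obstacles}. We sort mappings into a few classes so that each mapping has a total extension which extends no other mapping of its class. That extension lets DIFF discard the mapping alone.

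\begin{lemma}
\label{lem:select}
Let $d\ge2$, let $X$ be a set of $n$ variables, and let $K=3n^2(3d)^{n/d}$. Let $Q$ be a $\sdiff$ pattern with output variables in $X$, and let $\varphi(\mu)$ be a formula about mappings with domain inside $X$. There is a $\sdiff$ pattern of size at most
\[
K\cdot\bigl(|Q|+(|\varphi|+n)^{O(1)}\bigr),
\]
with the same output variables as $Q$, in which each $\mu$ has cardinality $\card(\mu,Q)\cdot[\varphi(\mu)]$ over every graph with at least $d$ terms. It is computable in time polynomial in this bound.
\end{lemma}
\begin{proof}
Order $X$ and put $r=\lceil n/d\rceil$. A \emph{block} of $\mu$ is a nonempty set of the form $\mu^{-1}(a)$. It is \emph{small} if it has at most $r$ elements. Let $U(\mu)$ be the small block whose first variable comes earliest, or $\emptyset$ if there is no small block. The \emph{colour} of a nonempty mapping $\mu$ is the pair $(|\dom(\mu)|,U(\mu))$. As $n/r\le d$ and $r-1<n/d$, the number of colours is at most
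\[
n\sum_{i=0}^r\binom ni\le n\Bigl(\frac{en}{r}\Bigr)^r\le n\cdot en\cdot(ed)^{n/d}\le K.
\]
The constraints $\bound(x)$ and $\bound(x)\land\bound(y)\land x=y$ never give an error. From them and (F2) we obtain, for each colour $\kappa$, a constraint $C_\kappa$ of size $n^{O(1)}$ that is true exactly on the mappings of colour $\kappa$.

\smallskip\noindent
\emph{Claim.} Let $G$ have at least $d$ terms, and let $\mu$ be a mapping of colour $(s,U)$ with values in $\terms(G)$. Then $\mu$ has an extension $\rho:X\to\terms(G)$ whose only restriction of colour $(s,U)$ is $\mu$.

\smallskip
It suffices to choose $\rho$ so that no restriction of this colour binds a variable outside $\dom(\mu)$. Such a restriction is then contained in $\mu$ and binds $s$ variables, so it equals $\mu$.

Case (i): $U\ne\emptyset$. Send all variables outside $\dom(\mu)$ to the value that $\mu$ takes on $U$. A restriction of $\rho$ that has $U$ as a block binds none of them.

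Case (ii): $U=\emptyset$. All blocks have more than $r$ elements, so $\mu$ uses at most $\lfloor s/r\rfloor$ terms. We have
\[
\lfloor s/r\rfloor+\lceil(n-s)/r\rceil\le\lceil n/r\rceil\le d.
\]
Hence the other $n-s$ variables can be sent to terms of $G$ not used by $\mu$, at most $r$ variables to each term. A restriction that binds one of these variables has a small block, and so has a different colour. This proves the claim.

\smallskip
For $\rho:X\to\terms(G)$, let $\delta_\kappa(\rho)$ be the formula ``no restriction of $\rho$ satisfies both $C_\kappa$ and $\varphi$''. The required pattern is the union, over all colours $\kappa$, of
\[
(Q\FILTER C_\kappa)\DIFF\langle\delta_\kappa,X\rangle.
\]
A solution $\mu$ of $Q$ enters exactly one branch, with its cardinality. It is discarded there exactly when one of its total extensions satisfies $\delta_\kappa$. If $\varphi(\mu)$ holds, no extension does. If $\varphi(\mu)$ fails, the extension given by the claim does.
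\qed
\end{proof}

Lemmas~\ref{lem:normal}, \ref{lem:fo} and~\ref{lem:select} now yield the main result.

\begin{theorem}
\label{thm:main}
There is a constant $c$ with the following property. For every graph pattern $P$ with $n$ output variables and every integer $d\ge1$, there is a $\sdiff$ pattern $P^{(d)}$ of size at most
\[
\bigl(|P|\cdot(3d)^{n/d}\bigr)^c
\]
such that $\ev{P^{(d)}}_G=\ev{P}_G$, as multisets, for every graph $G$ with at least $d$ terms. For $d\ge2$ it is computable in time polynomial in this bound. In particular:
\begin{itemize}
\item[(a)] For each fixed $\varepsilon>0$, graph patterns can be translated into $\sdiff$ in polynomial time, correctly on all graphs with at least $\max(2,\varepsilon n)$ terms.
\item[(b)] Every graph pattern $P$ is equivalent on all graphs to a $\sdiff$ pattern of size $2^{O(n)}|P|^{O(1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $X$ be the set of output variables, and suppose first that $d\ge2$. Take the expression of Lemma~\ref{lem:normal} and remove its selections from the inside out by Lemma~\ref{lem:select}. Each part of the expression lies under at most $16$ selections, so it is copied at most $K^{16}$ times. The result has size $K^{16}|P|^{O(1)}$, which gives the bounds on size and time.

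Now let $d=1$. A graph with one term has the form $\{(a,a,a)\}$. Over it, a solution is determined by its domain $S\subseteq X$. Its cardinality depends only on $S$ and on which IRI of $P$, if any, equals $a$. This gives at most $|P|+1$ cases for $a$.

Consider a nonempty $S$, a case for $a$, and a position $j$ at which the corresponding cardinality has bit $1$. Pick $y\in S$. Form the AND of the patterns $(x\ x\ x)$, for $x\in S$, and of $j$ copies of $((y\ y\ y)\UNION(y\ y\ y))$. Filter it by the constraint saying that $y$ falls under the given case. The union $Q$ of all these patterns has size $2^n|P|^{O(1)}$ and agrees with $P$ on graphs with one term.

Let $\omega$ be the sentence $\forall z\forall z'(z=z')$, which has no Boolean variables. Put
\[
P^{(1)}=\bigl(P^{(2)}\DIFF\langle\omega,X\rangle\bigr)\UNION\bigl(Q\DIFF\langle\neg\omega,X\rangle\bigr),
\]
omitting the second branch if $Q$ is an empty union. By Lemma~\ref{lem:fo}, this pattern agrees with $Q$ on graphs with one term and with $P^{(2)}$ on graphs with more. Its size is $2^{O(n)}|P|^{O(1)}$.

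Part (b) follows because no pattern has solutions over the empty graph. For (a) we may assume $\varepsilon\le1$. Taking $d=\max(2,\lceil\varepsilon n\rceil)$ gives $(3d)^{n/d}\le(6n)^{1/\varepsilon}$.
\qed
\end{proof}

\section{Properties of the translation}
\label{sec:properties}

\subsection{Other operators and the core algebra}

DIFF is not part of the W3C syntax, but any of the standard negations can replace it.

\begin{corollary}
Theorem~\ref{thm:main} remains true, with a larger constant, if DIFF is replaced in the target language by any one of MINUS, binary OPT and NOT-EXISTS.
\end{corollary}
\begin{proof}
Every difference in $P^{(d)}$ has the form $(Q_1\DIFF Q_2)$ with $Q_2=\langle\varphi,Y\rangle$. The operands share only variables of $Y$. Each solution of $Q_2$ binds all of $Y$, and each solution of $Q_1$ binds some variable of $Y$. Hence DIFF can be read as MINUS throughout.

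For binary OPT, use the rewriting attributed to P\'erez in~\cite[Appendix~A]{AG16}:
\[
\bigl(Q_1\OPT(Q_2\AAND(u\ v\ w))\bigr)\FILTER\neg\bound(u),
\]
with $u,v,w$ new. Over a nonempty graph, a solution of $Q_1$ acquires a value for $u$ exactly when it is compatible with a solution of $Q_2$.

For NOT-EXISTS, work from the inside out. Let $Q_2'$ be $Q_2$ with every variable $y$ renamed to a new variable $y'$, and use
\[
Q_1\NEX\Bigl(Q_2'\FILTER\bigwedge_{y\in Y}(\neg\bound(y)\lor y=y')\Bigr).
\]
Substitution from outside does not affect $Q_2'$, and the filter tests compatibility. None of the three rewritings duplicates an operand.
\qed
\end{proof}

The W3C algebra of~\cite{AG16} has projection, selection, join, union, minus, left-join and a difference with a condition. Projection $\pi_W$ restricts mappings to $W$ and adds up cardinalities. The last two operators are given by rule~8 of Section~\ref{sec:patterns} and by its second summand. The core algebra corresponds to $\sdiff$ with projection.

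\begin{corollary}
Fix $\varepsilon>0$. From an expression $E$ of the W3C algebra over triple patterns, one can compute in polynomial time a core expression $\pi_W(Q)$, with $Q$ in $\sdiff$, that returns the same multiset as $E$ on every graph with at least $\max(2,\varepsilon|E|)$ terms.
\end{corollary}
\begin{proof}
Let $W=\var(E)$. From the inside out, replace each $\pi_{W'}(E')$ by a copy of $E'$ in which the variables outside $W'$ are renamed to new ones. Call the result $E^\circ$. A renamed variable occurs neither in another operand nor in an enclosing condition. So, by induction, $E$ and $\pi_W(E^\circ)$ return the same multiset.

The expression $E^\circ$ has at most $|E|$ variables and no projection. The proof of Lemma~\ref{lem:card} covers all its operators, and its solutions are unions of matches of its triple patterns. Lemma~\ref{lem:normal} uses nothing else about the pattern, so the proof of Theorem~\ref{thm:main}(a) applies to $E^\circ$.
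\qed
\end{proof}

\subsection{Graphs with few terms}

Over $d$ terms and $n$ variables there are $(d+1)^n$ mappings, but only $d^n$ total ones. The effect of a DIFF is determined by a set of total mappings. This limits what a short $\sdiff$ pattern can do on a small graph.

\begin{lemma}
\label{lem:circuit}
Fix a graph $G$ with $d\ge2$ terms. Let $Q$ be a $\sdiff$ pattern and $Y$ a set of $n\ge2$ variables. There is a Boolean circuit of size $|Q|\,d^n\,n^{O(1)}$ that decides, given a mapping $\mu$ with domain inside $Y$ and values in $\terms(G)$, whether $\mu\in\ev{Q}_G$.
\end{lemma}
\begin{proof}
For each subpattern and each $S\subseteq Y$, the circuit computes a bit $f(S)$ saying that $S\subseteq\dom(\mu)$ and that $\mu|_S$ is a solution of the subpattern. The answer is $f(\dom(\mu))$ at the root. Triple patterns, UNION and FILTER are handled separately for each of the $2^n\le d^n$ sets $S$.

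For AND, let $f_1,f_2$ be the tables of the operands and put $\hat f_i(T)=\sum_{S\subseteq T}f_i(S)$. The number of pairs $(S_1,S_2)$ with $S_1\cup S_2=S$ and $f_1(S_1)=f_2(S_2)=1$ is
\[
\sum_{T\subseteq S}(-1)^{|S\setminus T|}\hat f_1(T)\hat f_2(T).
\]
Both transforms can be computed one coordinate at a time, with $O(n2^n)$ operations on integers of $O(n)$ bits~\cite{BHKK07}.

For $(Q_1\DIFF Q_2)$, start from the constant table that records, for each $\rho:Y\to\terms(G)$, whether $\rho$ is compatible with a solution of $Q_2$. For each $y\in Y$ in turn, replace the coordinate $y$ by a two-valued coordinate. For ``$y\in S$'', take the entry at $\mu(y)$, or $0$ if $y$ is unbound. For ``$y\notin S$'', take the disjunction of the $d$ entries. Every table has at most $d^n$ entries. For $S\subseteq\dom(\mu)$, the last table tells whether $\mu|_S$ is compatible with a solution of $Q_2$. Together with $f_1(S)$, this determines $f(S)$.
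\qed
\end{proof}

\begin{theorem}
\label{thm:small}
Fix $d\ge2$ and let $\gamma=\log d/\log(d+1)<1$. Suppose that for every graph pattern $P$ there is a $\sdiff$ pattern of size $|P|^{O(1)}$ with the same set of solutions on all graphs with exactly $d$ terms. Then every language in PSPACE has circuits of size $2^{\gamma N}N^{O(1)}$ on inputs of $N$ bits.
\end{theorem}
\begin{proof}
Let $\mathcal L$ be in PSPACE, let $G=\{(a_j,a_j,a_j)\mid1\le j\le d\}$ for distinct IRIs $a_j$, and put $n=\lceil N/\log_2(d+1)\rceil$. Write an input $w$ with $n$ digits in base $d+1$. Let $\mu_w$ send $x_0$ to $a_1$. For $1\le i\le n$, let it send $x_i$ to $a_j$ if digit $i$ is $j\ge1$, and leave $x_i$ unbound if the digit is $0$. With $t_i=(x_i\ x_i\ x_i)$, every $\mu_w$ is a solution of
\[
P_1=t_0\AAND(t_0\UNION t_1)\AAND\cdots\AAND(t_0\UNION t_n).
\]

By (F1) there is a quantified Boolean formula $\psi$ of size $N^{O(1)}$ that expresses $w\notin\mathcal L$ in terms of free variables $p_{ij}$ meaning ``digit $i$ is $j$'', for $1\le j\le d$. Build $P_2=\langle\psi,\{z\}\rangle$ as in Lemma~\ref{lem:fo}, using variables other than the $x_i$. In doing so, treat $p_{ij}$ like an equality atom, with the constraint $\bound(x_i)\land x_i=a_j$. After $\mu_w$ is substituted, this constraint has the truth value of $p_{ij}$. Hence $\mu_w$ is a solution of $P=(P_1\NEX P_2)$ over $G$ exactly when $w\in\mathcal L$.

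The pattern $P$ has size $N^{O(1)}$. Apply the hypothesis to it, and then Lemma~\ref{lem:circuit} with $Y=\{x_0,\dots,x_n\}$. The map $w\mapsto\mu_w$ has circuits of polynomial size, and $d^{n+1}\le d^2\,2^{\gamma N}$.
\qed
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

With AND, UNION and FILTER, any one of DIFF, MINUS, binary OPT and NOT-EXISTS expresses all the graph patterns of Section~\ref{sec:patterns}, with their cardinalities. Neither projection nor a restriction on correlation is needed. The cost is polynomial on graphs that have at least two terms and at least a fixed fraction as many terms as the pattern has output variables.

We know of no upper bound for PSPACE like the one in Theorem~\ref{thm:small}, so a constant number of terms does not appear to suffice. We have not determined whether a polynomial translation exists when the number of terms grows with $n$ but is $o(n)$. It also remains to find a translation whose degree is small enough for use in query engines.

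\appendix

\section{Elimination of definitions}
\label{app:definitions}

We prove Lemma~\ref{lem:definitions}. First introduce a symbol for the complement of each defined relation, and push negations down to the atoms. Then all defined symbols occur positively. By adding dummy arguments, we may assume that they all have the same argument list $\bar v$. Let $R_1,\dots,R_q$ be the resulting list.

Let $\bar s$ be a tuple of Boolean variables coding an index. Let $S_0$ be false, and define
\[
S_i(\bar s,\bar v):=\bigvee_{j=1}^q\bigl(\bar s=j\land\varphi_j'\bigr),
\]
where $\varphi_j'$ is $\varphi_j$ with each atom $R_h(\bar u)$ replaced by $S_{i-1}(h,\bar u)$. By induction on $i$, the relation $S_i(j,\bar v)$ is equivalent to $R_j(\bar v)$ for all $1\le j\le i$.

Both sorts are nonempty, so the right-hand side can be put in prenex form. Its matrix has the form $\psi(S_{i-1}(\bar u_1),\dots,S_{i-1}(\bar u_p))$ and is monotone in the displayed atoms. It is therefore equivalent to
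\[
\exists b_1\cdots\exists b_p\Bigl(\psi(b_1,\dots,b_p)\land\forall\bar u\,\Bigl(\Bigl(\bigvee_{h=1}^p(b_h\land\bar u=\bar u_h)\Bigr)\to S_{i-1}(\bar u)\Bigr)\Bigr),
\]
where the $b_h$ are Boolean variables and $\bar u$ is a new tuple.

Now $S_i$ consists of a context of polynomial size around a single occurrence of $S_{i-1}$. Unfolding $S_q$ adds up the sizes of $q$ such contexts. Fixing $\bar s$ to the index of the desired relation gives the required formula.
\qed

\end{document}
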